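\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Boundary Peeling of Point Clouds]{Boundary Peeling of Point Clouds: Continuum Limit and Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the data depth obtained by applying a local boundary test to a point cloud, deleting the flagged points, and repeating. The test is that of Calder, Park and Slep\v cev, with radius $r$ and threshold $\eps$, optimized over the choice of normal. The $n$ points are drawn from a positive Lipschitz density on a bounded, possibly nonconvex domain in $\R^d$ with an exterior ball condition. We take $r$ polynomially small, $(nr^{d-1})^{-1}\lesssim\eps\ll r$, and $r^2/\eps$ below an explicit constant. We prove that the rescaled depth converges almost surely, outside a vanishing fraction of the points, to the arrival time of a geometric flow if $nr^d(r/\eps)^{d-1}\ge\log n\,(\log\log n)^{2d}$. If this quantity is $o(\log n)$, the rescaled depth collapses to zero. The limit is an eikonal depth when $r^2\ll\eps$. When $\eps\asymp r^2\asymp n^{-2/(d+1)}$, the speed of the flow is a homogenized function of density and curvature, which vanishes on strongly concave fronts. For the thinnest strips the threshold is $(\log n)^{1/d+o(1)}$ neighbors per point, far fewer than one pass of the test needs to avoid false positives.
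\end{abstract}
\maketitle

\subsection*{Notation}
\begin{itemize}
\item[$m$:] $=d-1$. A point $x=(x',x_d)\in\R^m\times\R$ has \emph{height} $x_d$, and lies \emph{over} $E\subset\R^m$ if $x'\in E$.
\item[$B,D$:] $B(x,a)$ is an open ball in $\R^d$, $D(z,a)$ is a closed ball in $\R^m$, and $D=D(0,1)$.
\item[$d_\Omega$:] the distance to $\partial\Omega$.
\item[$\omega_d$:] the volume of $B(0,1)$.
\item[$r,\eps$:] the radius and the threshold of the test. We put $\ell=r/\eps$ and $k=nr^d$.
\item[$P$:] a Poisson process on $\R^d$ of constant intensity $\lambda$.
\item[$T^{-\infty}$:] a quantity that is $O(T^{-j})$ for every $j$.
\item[$C,c$:] positive constants, whose values vary between occurrences.
\end{itemize}

\section{Introduction}

A boundary test decides, from the neighbors of a sample point, whether the point is close to the boundary of the support. Calder, Park and Slep\v cev \cite{CPS} constructed an accurate test and used it to order data by depth. They flag the boundary points once and then solve an eikonal equation on a graph. This requires a test that makes no mistakes in the interior, because every flagged point acts as boundary. The classical way to order data is convex hull peeling \cite{Bar}, which removes the outer layer repeatedly. Its continuum limit is known \cite{CS}, but its layers are convex whatever the shape of the data.

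In this paper we peel with the local test. The layers then follow nonconvex boundaries, holes and separate clusters. Guarantees for one pass say little about this process. After one round the remaining points are no longer an independent sample from a smooth domain. The errors caused by curvature and by sampling can be as large as a layer, and they accumulate over about $1/\eps$ rounds.

We identify the continuum limit, including the case where both errors have the size of a layer. We also determine, up to a power of $\log\log n$, how much data the limit requires. Peeling tolerates false positives, because a small hole in the cloud is too curved to grow.

\subsection{Setting}
Let $d\ge2$ and let $\Omega\subset\R^d$ be bounded and open. We assume that every point of $\partial\Omega$ lies on the boundary of an open ball of radius $R$ disjoint from $\Omega$. Let $\rho$ be an $L$-Lipschitz probability density on $\Omega$ with $0<\rho_{\min}\le\rho\le\rho_{\max}$, and let $\X$ consist of $n$ independent samples from $\rho$. The parameters $r$ and $\eps$ depend on $n$.

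\begin{assumption}\label{a1}
$r\le n^{-\gamma}$ for some $\gamma>0$, $\ \eps/r\to0$, and $r^2\le\eps\min\{R,\rho_{\min}/L\}$.
\end{assumption}

\begin{assumption}\label{a2}
$n\eps r^{d-1}\to\mu\in(0,\infty]$ and $r^2/\eps\to b\in[0,\infty)$.
\end{assumption}

The last inequality in Assumption \ref{a1} follows from the condition under which one pass is shown to be accurate in \cite[Corollary 3.5]{CPS}. The number $\mu$ measures how many points lie in a strip of thickness $\eps$ and radius $r$. The number $b$ measures the effect of curvature on such a strip.

\subsection{The peeling depth}
The first-order distance estimator of \cite{CPS} is the maximum of $(x-y)\cdot\hat\nu$ over the neighbors $y$ of $x$, where $\hat\nu$ is an estimated normal. We use the best normal. For $x\in S\subset\X$ let
\begin{equation}
\boxed{\hat d_r(x;S)=\min_{|\nu|=1}\ \max_{y\in S\cap B(x,r)}(x-y)\cdot\nu .}
\end{equation}
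This is the distance from $x$ to the boundary of the convex hull of its neighbors. It is the quantity bounded from below in \cite[Lemma 3.1 and Remark 3.2]{CPS}, and it is nondecreasing in $S$. We say that $x$ is \emph{flagged} in $S$ if $\hat d_r(x;S)\le\eps$. Let $S_0=\X$, and obtain $S_{t+1}$ by deleting all points flagged in $S_t$. The depth and the rescaled depth are
\begin{equation}
\boxed{N(x)=\min\{t:x\notin S_t\},\qquad u_n=\eps N .}
\end{equation}

\subsection{The speed of peeling}
Measure tangential lengths in units of $r$ and normal lengths in units of $\eps$, and flatten the current layer. This leads to the following cell problem. A \emph{rule} is a function $\psi(z)=\psi(0)+\frac12Az\cdot z$ on $\R^m$, with $\psi(0)\ge0$ and $A$ symmetric. For a locally finite set $Q\subset\R^d$ and a function $g$ on $\R^m$, let $Q_g=\{x\in Q:x_d>g(x')\}$ and
\begin{equation}\label{eq:T}
\T_{Q,\psi}\,g(z)=g(z)\vee\sup_{p\in\R^m}\ \inf_{x\in Q_g,\ |x'-z|\le1}\big\{x_d-p\cdot(x'-z)+\psi(x'-z)\big\}.
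\end{equation}
The \emph{front} is $h_t=\T_{P,\psi}^t0$. The points of $P$ above $h_t$ are those left after $t$ rounds. With $\psi_A(z)=1+\frac12Az\cdot z$, set
\[
W(\lambda,\psi)=\limsup_{t\to\infty}\frac{\operatorname{median}h_t(0)}{t},\qquad W(\infty,\psi)=\Big(\min_D\psi\Big)_+,\qquad V(\lambda,A)=W(\lambda,\psi_A).
\]
The function $V$ depends on $A$ only through its eigenvalues. Let $V_*$ and $V^*$ be its lower and upper semicontinuous envelopes on $\{\lambda<\infty\}$. For $\lambda=\infty$ put $V_*=V^*=V$.

\begin{theorem}[The speed]\label{thm:speed}
Let $0<\lambda<\infty$ and let $A$ be symmetric.
\begin{enumerate}
\item[(i)] Almost surely, the front with rule $\psi_A$ satisfies
\[V_*(\lambda,A)\le\liminf_{t\to\infty}h_t(0)/t\le\limsup_{t\to\infty}h_t(0)/t\le V^*(\lambda,A).\]
\item[(ii)] $V$ is nonincreasing in $\lambda$ and nondecreasing in $A$. It is continuous at almost every $(\lambda,A)$, and wherever $A>-2I$.
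\item[(iii)] With constants depending only on $d$, we have $V(\lambda,0)\ge c(1+\lambda^{-1})$,
\[
V(\lambda,A)\le C(1+\lambda^{-1})(1+|A|)^{\frac{d-1}{d+1}},\quad\text{and}\quad V(\lambda,A)\ge c\lambda^{-\frac2{d+1}}(\det A)^{\frac1{d+1}}\ \text{ if }A>0.
\]
\item[(iv)] $V(\lambda,A)\ge V(\infty,A)$, and $V^*(\lambda,A)\to V(\infty,A)$ as $\lambda\to\infty$. For each $\lambda$ we have $V(\lambda,-aI)=0$ for all large $a$.
\end{enumerate}
\end{theorem}

\subsection{The continuum limit}
Where $\nabla\varphi\ne0$, let $\kappa[\varphi]$ be the restriction of $-D^2\varphi/|\nabla\varphi|$ to $(\nabla\varphi)^\perp$. This is the curvature matrix of the level set. The limiting equation is
\begin{equation}\label{eq:pde}
\boxed{|\nabla u|\,V\big(\mu\rho,\ b\,\kappa[u]\big)=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .}
\end{equation}
We interpret it in the viscosity sense. Write $F_*[\varphi]=|\nabla\varphi|V_*(\mu\rho,b\kappa[\varphi])$, and define $F^*$ in the same way. An upper semicontinuous $u$ is a \emph{subsolution} if $F_*[\varphi](x)\le1$ whenever $\varphi$ is smooth, $u-\varphi$ has a local maximum at $x\in\Omega$, and $\nabla\varphi(x)\ne0$. A lower semicontinuous $u$ is a \emph{supersolution} if $\nabla\varphi(x)\neq0$ and $F^*[\varphi](x)\ge1$ at every local minimum $x\in\Omega$ of $u-\varphi$.

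\begin{theorem}[Continuum limit]\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that
\begin{equation}\label{eq:thr}
nr^d(r/\eps)^{d-1}\ge\log n\,(\log\log n)^{2d}.
\end{equation}
Then \eqref{eq:pde} has a unique solution $u\in C(\overline\Omega)$, and $u>0$ in $\Omega$. There are sets $\X^*\subset\X$ such that, almost surely,
\[
|\X^*|/n\to1\qquad\text{and}\qquad\max_{\X^*}|u_n-u|\to0 .
\]
If $nr^d/\log n\to\infty$, then almost surely $\X^*=\X$ for all large $n$.
\end{theorem}

\begin{theorem}[Collapse]\label{thm:collapse}
Let Assumptions \ref{a1} and \ref{a2} hold. If $nr^d(r/\eps)^{d-1}=o(\log n)$, then $\max_\X u_n\to0$ almost surely.
\end{theorem}

\begin{remark}[Three regimes]
If $b=0$, then $u(x)$ is the infimum of $\int ds/V(\mu\rho,0)$ over paths from $x$ to $\partial\Omega$. The weight is comparable to $\mu\rho/(1+\mu\rho)$. For $\mu=\infty$ we get $u=d_\Omega$, the eikonal depth of \cite{CPS}.

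If $b>0$ and $\mu=\infty$, as for the parameters chosen in \cite[Corollary 3.5]{CPS}, the equation is $|\nabla u|\,(1+\frac b2\min\{\kappa_1,0\})_+=1$, where $\kappa_1$ is the smallest principal curvature.

If $b>0$ and $\mu<\infty$, then $\eps\asymp n^{-2/(d+1)}$. Up to a logarithm this is the minimax rate of boundary estimation \cite{AAL}. By Theorem \ref{thm:speed}, strongly concave fronts then have speed zero and flat fronts have positive speed. On small spheres the speed has the same order as in convex hull peeling.
\end{remark}

\begin{remark}[Number of neighbors]
If $\mu<\infty$, the left side of \eqref{eq:thr} is comparable to $k^d$. The threshold is thus $k=(\log n)^{1/d+o(1)}$. When $k=o(\log n)$, the sample has isolated points throughout $\Omega$ \cite{Pen}, and the first round flags all of them. The distance to the flagged set then tends to zero, so the exceptional set in Theorem \ref{thm:main} is needed.
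\end{remark}

\begin{remark}[Limitations]
We obtain no rate of convergence and no formula for $V$ when $\lambda<\infty$. We do not know whether $V$ is continuous everywhere, and we do not treat $\mu=0$. The proofs use the monotonicity of $\hat d_r$, so they do not cover peeling with the averaged normals of \cite{CPS}.
\end{remark}

\subsection{Related works}
The closest result is that of Calder and Smart \cite{CS}, who showed that convex hull peeling converges to motion by a power of the Gauss curvature. We borrow their idea of flattening a curved layer by a volume-preserving map, and Lemma \ref{lem:apriori} is in the spirit of their tail bounds. Continuum limits are also known for nondominated sorting \cite{CEH} and planar Pareto peeling \cite{BM}. Peeling by local boundary scores is used in clustering \cite{ABC}, and a nonconvex planar variant of peeling is studied experimentally in \cite{AN}. Eikonal depths are developed in \cite{MM,CE}, where the equation is the definition of the depth.

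The cell problem in \cite{CS} is solved by the martingale method of Armstrong and Cardaliaguet \cite{AC}, which needs a positive lower bound on the speed. Fischer and Ingmanns \cite{FI1,FI2} homogenize forced curvature flow among obstacles, and assume only an effective minimum speed on large scales. Our front has no such bound for general $A$. It can be held by the sample points, like the pinned interfaces of \cite{DDS}.

We use sharp thresholds in place of martingales. By the theory of Friedgut and Bourgain \cite{Fr}, in the form due to Keevash, Lifshitz, Long and Minzer \cite{KLLM}, a monotone event has a sharp threshold unless a few added points change its probability. Our main step shows that the delay caused by an added point is undone by bending space into a cone at that point. Bending preserves the Poisson law, and it also removes defects in a multiscale argument. A multiscale criterion for interfaces on a lattice was given by Bodineau and Teixeira \cite{BT}.

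The threshold \eqref{eq:thr} is a nucleation effect, as in bootstrap percolation \cite{AL}. Its proof combines the nonlocal perimeter used for threshold dynamics \cite{EO} with an encoding argument in the style of \cite{KW}. The final passage to the limit follows Barles and Souganidis \cite{BS}.

\medskip
\textbf{Outline.} Section \ref{sec:prelim} collects estimates for the cell problem, and Section \ref{sec:speed} proves Theorem \ref{thm:speed}. Section \ref{sec:holes} treats false positives and proves Theorem \ref{thm:collapse}. Section \ref{sec:limit} proves Theorem \ref{thm:main}. The sharp threshold criterion is derived in Appendix \ref{app}.

\section{Preliminary results for the cell problem}\label{sec:prelim}

We sometimes replace the condition $|x'-z|\le1$ in \eqref{eq:T} by $|x'-z|\le\varrho$, and call $\varrho$ the \emph{range}. The following properties are immediate from \eqref{eq:T}, for any continuous $\psi$.

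\begin{itemize}
\item[(M)] \emph{Monotonicity.} $\T_{Q,\psi}g(z)$ is nondecreasing in $g$ and $\psi$, and nonincreasing in $Q$ and $\varrho$. It depends only on $Q$ and $g$ over $D(z,\varrho)$.
\item[(B)] \emph{Bending.} Let $Q+\phi=\{(x',x_d+\phi(x')):x\in Q\}$. For deterministic $\phi$, the process $P+\phi$ has the law of $P$. If, for some $q\in\R^m$ and all $|\xi|\le\varrho$,
\begin{equation}\label{eq:bend}
\phi(z+\xi)-\phi(z)-q\cdot\xi\ge\psi(\xi)-\psi'(\xi),
\end{equation}
then $\T_{Q+\phi,\psi'}(g+\phi)(z)\ge\T_{Q,\psi}g(z)+\phi(z)$. The same holds with both inequalities reversed.
\item[(C)] \emph{Convex combinations.} If points $x^i\in Q_g$ lie over $D(z,\varrho)$ and $z=\sum\theta_ix^{i\prime}$ is a convex combination, then $\T g(z)\le g(z)\vee\sum\theta_i\big(x^i_d+\psi(x^{i\prime}-z)\big)$.
\end{itemize}
When using (C), note that $\zeta$ lies in the convex hull of any set that has a point in each of the $2^m$ orthants at $\zeta$.

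Dilating vertically, or reducing the range and dilating horizontally, gives
\begin{equation}\label{eq:scale}
W(\lambda,s\psi)=sW(s\lambda,\psi)\quad(s>0),\qquad W(\lambda,\psi)\le W\big(\lambda\varrho^m,\psi(\varrho\,\cdot)\big)\quad(\varrho\le1).
\end{equation}
By the first identity and (M), a small change of $(\lambda,A)$ is dominated by adding a small constant to $\psi_A$, up to a factor close to one. Conversely, adding a constant amounts to such a change. Hence
\begin{equation}\label{eq:env}
V_*(\lambda,A)=\lim_{\eta\downarrow0}W(\lambda,\psi_A-\eta),\qquad V^*(\lambda,A)=\lim_{\eta\downarrow0}W(\lambda,\psi_A+\eta).
\end{equation}

\begin{lemma}[A priori bounds]\label{lem:apriori}
\begin{enumerate}
\item[(a)] For range at least $3/4$, there is $C=C(d,\lambda,\psi)$ such that $\P(\sup_Dh_t>Ct)\le e^{-t}$ for all $t\ge1$.
\item[(b)] If the range is one and $\psi\ge0$ on $D$, then for all $a,w,\theta>0$,
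\[
\P\Big(\inf_{D(0,w)}h_t<a\Big)\le\lambda\,|D(0,w+1)|\,a\,e^{\theta a}\Big(\frac\lambda\theta\int_De^{-\theta\psi}\Big)^{t-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Tile $\R^m$ by cubes $q$ of side $1/(4\sqrt m)$. Let $H_t(q)=\sup_qh_t$, and let $\sigma_q(a)$ be the height of the first point of $P$ over $q$ above $a$. By (C), applied to the diagonal neighbors of $q$,
\[H_{t+1}(q)\le\max_{q'}\sigma_{q'}(H_t(q'))+\max_D|\psi|,\]
where $q'$ runs over the $3^m$ cubes that meet $q$. So $H_t(q)$ is bounded by a maximum over $3^{mt}$ sequences of cubes. For a fixed sequence the successive searches explore disjoint ranges of heights, so their increments are independent exponential variables. Chernoff's inequality and a union bound give (a).

(b) If $h_t(z)<a$, take $p=0$ in \eqref{eq:T}. We find $x^1\in P$ over $D(z,1)$ with $h_{t-1}(x^{1\prime})<x^1_d<a$. Repeating, we obtain points $x^1,\dots,x^t$ of positive height with $|x^{i+1\prime}-x^{i\prime}|\le1$ and $x^i_d-x^{i+1}_d>\psi(x^{i+1\prime}-x^{i\prime})$. Their total descent is less than $a$. Bound the indicator of this last condition by $e^{\theta(a-\text{descent})}$ and compute the expected number of such chains.
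\end{proof}

Let $T$ be a large integer, and put
\[
\Lambda=\log^2T,\qquad\beta=1-1/d,\qquad M=T^{1-\beta/2}\Lambda .
\]
We allow intensities in $[\frac12,2]$, ranges in $[\frac34,\frac54]$, and rules in a fixed bounded set. Call $Q$ \emph{regular} if it meets every convex subset of $[-T^3,T^3]^d$ of volume at least $\Lambda$, and if its front satisfies $h_{2T}\le C_0T$ on $D(0,T^2)$ for all allowed ranges and rules. Supersets of regular sets are regular.

For large $C_0$, the process $P$ is regular with probability $1-T^{-\infty}$. Indeed, each of these convex sets contains a simplex of volume $c\Lambda$ with vertices in a grid of mesh $T^{-C}$, and we take a union bound over simplices. The bound on $h_{2T}$ follows from (M) and Lemma \ref{lem:apriori}(a).

Suppose $Q$ is regular, $\pi$ is affine, and $g\le\pi$ on $D(\zeta,\sigma)$. Then
\begin{equation}\label{eq:supp}
\text{over each orthant of $D(\zeta,\sigma)$ there is $x\in Q_g$ with }x_d\le\pi(x')+C\Lambda\sigma^{-m}.
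\end{equation}
This requires the region in question to lie in $[-T^3,T^3]^d$, which will always be the case.

\begin{remark}[Truncation]\label{rem:trunc}
Suppose that $0\le g\le a$ on $D(z,\varrho)$, with $a\ge1$. Suppose also that $Q$ has a point with height in $(a,2a]$ over every ball of radius $1/8$ in $D(z,3/4)$. These points make the infimum in \eqref{eq:T} negative when $|p|>C'a$. For smaller $|p|$, points above height $Ca$ cannot attain the infimum. So deleting the points above height $Ca$ does not change $\T g(z)$.
\end{remark}

The next lemma shows that a single surviving point holds back the front over a wide region.

\begin{lemma}[H\"older estimate]\label{lem:holder}
If $Q$ is regular, $t\le2T$ and $z,z_0\in D(0,T^2/2)$, then
\[h_t(z)\le h_t(z_0)+CM(1+|z-z_0|)^\beta .\]
\end{lemma}

\begin{proof}
Let $t\ge1$. Taking $p=0$ at $z_0$, we find $y\in Q_{h_{t-1}}$ over $D(z_0,\varrho)$ with $0<y_d\le h_t(z_0)+C$. Put $\phi(z)=y_d+M(1+|z-y'|)^\beta$. We show by induction that $h_j\le\phi$ on $D(0,T^2)$ for $j\le t$. Assume this for some $j<t$, and note that $y\in Q_{h_j}$.

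Fix $z$ and write $z=y'+a\xi$ with $|\xi|=1$. By regularity we may assume $\phi(z)<C_0T$. Then $1+a\le C\sqrt T\Lambda^{-1/\beta}$, and so
\[H:=M(1+a)^{\beta-2}\ge c\Lambda^2 .\]
Let $\zeta_\pm=z\pm\xi/4$. If $a\ge1/2$, radial concavity gives $\frac12\phi(\zeta_+)+\frac12\phi(\zeta_-)\le\phi(z)-cH$. If $a<1/2$, then $z=\theta y'+(1-\theta)\zeta_+$ with $\theta\ge1/3$, and $\theta y_d+(1-\theta)\phi(\zeta_+)\le\phi(z)-M/3$.

Each point $\zeta$ used here has $|\zeta-y'|\ge1/4$. So for $\sigma\le1/8$, the function $\phi$ exceeds its tangent plane at $\zeta$ by at most $CH\sigma^2$ on $D(\zeta,\sigma)$. By \eqref{eq:supp} and (C), in both cases
\[h_{j+1}(z)\le\phi(z)\vee\big(\phi(z)-cH+CH\sigma^2+C\Lambda\sigma^{-m}\big).\]
For a small constant $\sigma$ and large $T$, the right side equals $\phi(z)$.
\end{proof}

\section{Existence of the speed}\label{sec:speed}

\subsection{The effect of an added point}
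Fix a rule with $\psi(0)>0$, and let $s_0=\min\{1/4,\psi(0)/2\}$. For $|s|\le s_0$, let $h^s_t(z;Q)$ be the front in $Q$ with rule $\psi+s$ and range $1-s$. It is nondecreasing in $s$. Put $\delta=T^{-1/(11d^2)}$.

\begin{lemma}\label{lem:point}
Let $T$ be large, $t<2T$, and $s,s+\delta\in[-s_0,s_0]$. For every finite nonempty $Y\subset\R^d$ there is a set $Y'$ with $|Y'|=|Y|-1$ such that, for all $a$,
\[
\P\big(h^{s+\delta}_{t+1}(0;P\cup Y)\le a-\delta T\big)\le\P\big(h^s_t(0;P\cup Y')\le a\big)+\P(P\text{ is not regular}).
\]
\end{lemma}

\begin{proof}
1. Pick $\bar y\in Y$. If $|\bar y'|>4T$, this point does not affect the left side and we omit it. Otherwise put
\[
Z=M^\beta\delta^{-4},\qquad\phi(z)=-\frac\delta2\Big(\frac Z\delta-|z-\bar y'|\Big)_+^2 .
\]
Since $M^{2\beta}=T\delta^{11}\Lambda^{2\beta}$, we have $-\delta T\le\phi\le0$. Write $(P\cup Y)-\phi=Q\cup\{y\}$, where $y$ is the image of $\bar y$. Then $Q$ has the law of $P\cup Y'$ for a deterministic $Y'$. Assume that $Q$ is regular. From now on write $\psi$ for $\psi+s$, and put
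\[\varrho=1-s,\qquad h_j=h^s_j(\cdot\,;Q),\qquad\tilde h_j=h^{s+\delta}_j(\cdot\,;P\cup Y)-\phi .\]
It suffices to prove that $\tilde h_{t+1}\ge h_t$.

Let $\T'$ be the operator with configuration $Q\cup\{y\}$, rule $\psi$ and range $\varrho-\delta$. We have $\tilde h_0\ge0$. Since $\phi+\frac\delta2|z|^2$ is convex, (B) gives $\tilde h_{j+1}\ge\T'\tilde h_j$. At the tip $z=y'$ of the cone, (B) gives the same inequality with $\psi+Z|\cdot|$ in place of $\psi$.

2. If $\T'h_j\ge h_{j+1}$ for all $j<t$, we are done. Otherwise let $j$ be the first index for which this fails, say at $z$. Then $\tilde h_j\ge h_j$. We will show that
\begin{equation}\label{eq:gone}
\tilde h_{j+1}(y')\ge y_d .
\end{equation}
After that $y$ plays no role, and (M) gives $\tilde h_{i+1}\ge h_i$ for all $i\ge j$, as required.

Put $S=Q_{h_j}$. The failure at $z$ can only be caused by $y$. So $y_d>h_j(y')$ and $|y'-z|\le\varrho-\delta$. Moreover, for some $p$ the term of $y$ in \eqref{eq:T} is smaller than that of every $x\in S$ over $D(z,\varrho)$. With $\pi(\zeta)=y_d+p\cdot(\zeta-y')$, this gives
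\begin{equation}\label{eq:above}
x_d\ge\pi(x')-C|x'-y'|\qquad\text{for all }x\in S\text{ over }D(y',\delta).
\end{equation}
By Lemma \ref{lem:holder}, $h_j\le\min\{y_d+CM,C_0T\}$ on $D(y',1)$. Apply \eqref{eq:supp} in the ball of radius $\delta/4$ centered at distance $3\delta/4$ from $y'$ in the direction of $p$, and compare with \eqref{eq:above}. As $\Lambda\delta^{-m}\le M$, we get $y_d\le CT$ and $|p|\le CM/\delta$.

3. Suppose that \eqref{eq:gone} fails. Let $S'$ be the set of points of $S$ over $D(y',\varrho-\delta)$. The term of $y$ in its own test is $y_d+\psi(0)\ge y_d$. So by Step 1 and (M),
\begin{equation}\label{eq:stay}
\sup_q\inf_{x\in S'}\big\{x_d-q\cdot(x'-y')+\psi(x'-y')+Z|x'-y'|\big\}<y_d .
\end{equation}
Taking $q=p$ gives $x^*\in S'$ with $x^*_d<\pi(x^{*\prime})-(Z-C)|x^{*\prime}-y'|$. By \eqref{eq:above} we have $|x^{*\prime}-y'|>\delta$, and hence $x^*_d\le\pi(x^{*\prime})-Z\delta/2$.

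Let $\Gamma(\zeta)=\sup_q\inf_{x\in S'}\{x_d-q\cdot(x'-\zeta)\}\ge0$ be the lower convex envelope of $S'$. If $\zeta\in D(y',\delta)$, all points of $S'$ take part in the tests at $\zeta$ before time $j$. Hence $h_j\le\Gamma+C$ on $D(y',\delta)$. The convex function $G=\Gamma-\pi$ satisfies
\[G(y')\le0,\qquad G(x^{*\prime})\le-Z\delta/2,\qquad G\le CM/\delta\ \text{ on }D(y',1/4).\]
The first bound follows from \eqref{eq:stay}, and the third from \eqref{eq:supp} and the bound on $p$.

Put $\zeta=y'+\frac\delta4(x^{*\prime}-y')$ and $\sigma=M^{-1/d}$, so that $D(\zeta,\sigma)\subset D(y',\delta)$. Each point of $D(\zeta,\sigma)$ is a convex combination of $x^{*\prime}$ with weight $\delta/4$, a point of $D(y',1/4)$ with weight $4\sigma$, and $y'$. So $G\le-Z\delta^2/8+C\sigma M/\delta$ on $D(\zeta,\sigma)$. Since $\sigma M=\sigma^{-m}=M^\beta$, \eqref{eq:supp} provides $x\in S$ over this ball with
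\[x_d-\pi(x')\le M^\beta\big(-\tfrac18\delta^{-2}+C\delta^{-1}+C\Lambda\big).\]
For large $T$ this contradicts \eqref{eq:above}.
\end{proof}

\subsection{Concentration at one scale}
Put $q_T=\exp(-\sqrt{\log T})$. We write $h^\psi_t$ for the front with rule $\psi$ and range one.

\begin{proposition}\label{prop:sharp}
Let $\lambda=1$, $v>0$ and $0<\eta<\min\{1,\psi(0)\}$. For all large $T$:
\begin{enumerate}
\item[(a)] if $\P(h^\psi_T(0)\le vT)\le\frac12$, then $\P\big(h^{\psi+\eta}_{\lceil(1+\eta)T\rceil}(0)\le(1-\eta)vT\big)\le2q_T$;
\item[(b)] if $\P(h^\psi_T(0)\le vT)\ge\frac12$, then $\P\big(h^{\psi-\eta}_{\lfloor(1-\eta)T\rfloor}(0)>(1+\eta)vT\big)\le2q_T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a small $\eta'>0$ and put $I=\lfloor\eta'/\delta\rfloor$. For $|i|\le I$, let $f_i(Q)$ be the indicator of
\[h^{i\delta}_{T+i}\big(0;Q\cap[-T^3,T^3]^d\big)\le(v-i\delta)T .\]
It is nondecreasing in $Q$ and nonincreasing in $i$. Let $p_i(\lambda)=\E f_i(P)$. Intersecting with the cube can only lower the indicator, and by Remark \ref{rem:trunc} it has no effect when $Q$ is regular. Put $j=\lceil\log T\rceil$. Applying Lemma \ref{lem:point} at most $j$ times gives
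\begin{equation}\label{eq:noboost}
\E f_i(P\cup Y)\le p_{i-j}(\lambda)+T^{-\infty}\qquad\text{whenever }|Y|\le j .
\end{equation}

In case (a) we claim that $p_I(1-\eta')\le q_T$. If not, then $p_i(\lambda)\in[q_T,1-q_T]$ on the rectangle $0\le i\le I$, $1-\eta'\le\lambda\le1$. In case (b) we claim that $p_{-I}(1+\eta')\ge1-q_T$. If not, the same bounds hold on the rectangle $-I\le i\le0$, $1\le\lambda\le1+\eta'$.

Average over the rectangle, omitting the first $j$ values of $i$. The average of $p_i'/(p_i(1-p_i))$ is at most $C\sqrt{\log T}$, by integration in $\lambda$. The average of $p_{i-j}-p_i$ is at most $Cj\delta$, by telescoping. Both quantities are nonnegative, so at some $(i,\lambda)$ both are at most three times these bounds. At that point Lemma \ref{lem:boost} gives a set $Y$ with $|Y|\le C\sqrt{\log T}$ and
\[\E f_i(P\cup Y)-p_i\ge\exp(-C\sqrt{\log T}).\]
By \eqref{eq:noboost} the left side is at most $Cj\delta$, which is polynomially small. This contradiction proves the claims.

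Finally, remove the cube and dilate so that the intensity and the range are one. This changes the rule by $O(\eta')$ and heights by a factor $1+O(\eta')$. As $I=o(T)$, the proposition follows for small $\eta'$.
\end{proof}

\subsection{From one scale to all scales}
The \emph{localized fronts} $g_t^\pm$ with radius $w$ and cap $H$ are defined as follows. On $D(0,w)$ we set $g_0^\pm=0$ and $g^\pm_{t+1}=\min\{\T g^\pm_t,H\}$. Outside $D(0,w)$ we set $g_t^+=H$ and $g^-_t=0$ for all $t$. Let $g^-_\infty=\sup_tg_t^-$.

A \emph{scale} is a triple $(T,K,\tau)$ with $T$ real, $K$ an integer, $\log^2T\le K\le T^{1/4}$, and $\tau\in\mathbb N\cup\{\infty\}$. Its localized fronts have $w=K\sqrt T$ and $H=KT$, and its \emph{core} is $D(0,\sqrt T/K)$. A configuration is \emph{fast} if $g^+_\tau\ge T$ on the core, and \emph{slow} if $g^-_\tau\le T$ on the core. By translation we define fast and slow \emph{at} $\zeta\in\R^m$. These events depend only on the points over $D(\zeta,w+1)$.

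We call $v>0$ a \emph{lower speed} for $(\lambda,\psi)$ if there are scales $(T_i,K_i,\lfloor T_i/v\rfloor)$, with $T_i\uparrow\infty$ and $T_{i+1}\le T_i^3$, at which $P$ is fast with probability $1-T_i^{-\infty}$. An \emph{upper speed} is defined in the same way with slow in place of fast.

\begin{lemma}[Patching]\label{lem:patch}
Let $G^\pm$ be the localized fronts in $Q$ with radius $w^*$, cap $H^*$ and rule $\psi'$. Fix a scale, and a finite set $\mathcal N$ such that the cores centered at $\zeta\in\mathcal N$ cover $D(0,w^*)$. Let $\phi$ be a function on $\R^m$, let $\psi_\zeta$ be rules, and put $\chi^\pm_\zeta=\phi\mp|\cdot-\zeta|^2/K$.
\begin{enumerate}
\item[(a)] Suppose that for each $\zeta$ the set $Q-\chi_\zeta^+$ is fast at $\zeta$ for $\psi_\zeta$, and $(\chi^+_\zeta,\psi_\zeta,\psi')$ satisfies \eqref{eq:bend} on $D(\zeta,w)$. If $G_t^+\ge\phi$ and $\phi+KT\le H^*$, then $G^+_{t+\tau}\ge\phi+(1-K^{-3})T$.
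\item[(b)] Suppose that for each $\zeta$ the set $Q-\chi_\zeta^-$ is slow at $\zeta$ for $\psi_\zeta$, and $(\chi^-_\zeta,\psi_\zeta,\psi')$ satisfies the reverse of \eqref{eq:bend} on $D(\zeta,w)$. If $G_t^-\le\phi$, then $G^-_{t+\tau}\le\phi+(1+K^{-3})T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The term $|z-\zeta|^2/K$ is at least $KT$ outside $D(\zeta,w)$, and at most $T/K^3$ on the core. Let $g^\pm_{\zeta,s}$ be the localized front at $\zeta$ in $Q-\chi^\pm_\zeta$.

(a) We have $g^+_{\zeta,s}+\chi_\zeta^+\le G^+_{t+s}$ by induction on $s$. Outside $D(\zeta,w)$ the left side is at most $\phi$. It never exceeds $H^*$, and on $D(\zeta,w)\cap D(0,w^*)$ we use (B) and (M). Now take $s=\tau$ and restrict to the cores.

(b) We show by induction that $G^-_{t+s}\le g^-_{\zeta,s}+\chi^-_\zeta$ for all $\zeta$. If this holds for some $s<\tau$, then $G^-_{t+s+1}\le\T g^-_{\zeta,s}+\chi_\zeta^-$ on $D(\zeta,w)$. On the cores $\T g^-_{\zeta,s}\le T$, so $G^-_{t+s+1}\le\phi+(1+K^{-3})T$ everywhere. This bound is at most $\chi^-_\zeta+KT$ everywhere, and at most $\chi_\zeta^-$ outside $D(\zeta,w)$. The induction therefore continues.
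\end{proof}

\begin{proposition}[Finite-size criterion]\label{prop:crit}
Fix $\lambda_0,\bar v>0$, a rule $\psi$, and $0<\eta<\psi(0)$. There is $K_0$ such that the following holds for every scale with $K\ge K_0$ and $T/\tau\le\bar v$.
\begin{enumerate}
\item[(a)] If $\lambda=\lambda_0$, $\tau<\infty$, and $P$ is fast with probability at least $1-K^{-13d}$, then every $0<v<(1-\eta)T/\tau$ is a lower speed for $(\lambda,\psi+\eta)$.
\item[(b)] If $\lambda\ge\lambda_0$ and $P$ is slow with probability at least $1-K^{-13d}$, then every $v>(1+\eta)T/\tau$ is an upper speed for $(\lambda,\psi-\eta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Upper signs refer to (a) and lower signs to (b). We say that a configuration \emph{fails} if it is not fast, respectively not slow.

1. Consider the extreme rules $\psi^+=\frac K2|z|^2$ and $\psi^-=\max_D\psi-\frac K2|z|^2$. They fail with probability at most $e^{-cK}$. For $\psi^+$, the proof of Lemma \ref{lem:apriori}(b) applies to $g^+$. With $\theta=1$ it gives the bound $Cw^mTe^T(CK^{-m/2})^{T/\bar v-1}\le e^{-T}$. For $\psi^-$, except with probability $Cw^me^{-c'K}$, there is a point with height in $(0,K/100)$ over every cube of a fixed fine grid in $D(0,w+1)$. Then (C), with points over $D(z\pm e_1/2,1/4)$, shows that $g^-_t=0$ for all $t$.

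2. Define the next scale and rule by
\[T'=K^6T(1\mp51/K),\qquad K'=2K,\qquad\tau'=K^6\tau,\qquad\psi'=\psi\pm2/K .\]
For large $K$ this is a scale, and $T'\le T^3$. Let $p$ and $p'$ be the failure probabilities at the two scales. Take $G^\pm$ to be the localized front of the new scale, and choose $\mathcal N$ with $|\mathcal N|\le CK^{5m}$.

First apply Lemma \ref{lem:patch} successively with $\psi_\zeta=\psi$ and the constants $\phi_j=j(1\mp K^{-3})T$, for $0\le j<K^6$. If $\tau=\infty$, use only $j=0$. This involves at most $K^{6d}$ events. If none of them fails, the new scale does not fail.

Suppose that one of them fails at $\zeta_1$. Let $\omega$ be the $C^{1,1}$ radial function about $\zeta_1$ whose radial second derivative is $2K$ up to radius $5w$, and then $-2/K$ until the slope vanishes, with $\omega=0$ beyond that radius. Then $-50K^5T\le\omega\le0$ and $D^2\omega\ge-2I/K$. Apply Lemma \ref{lem:patch} again with $\phi_j\pm\omega$. Use $\psi_\zeta=\psi^\pm$ if $|\zeta-\zeta_1|\le3w$, and $\psi_\zeta=\psi$ otherwise. The bending condition holds in the first case because $\pm D^2\chi^\pm_\zeta=(2K-2/K)I$ on $D(\zeta,w+1)$. It holds in the second case because $\pm D^2\chi^\pm_\zeta\ge-4I/K$. If none of the new events fails, the new scale does not fail, by the choice of $T'$.

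For fixed $\zeta_1$, the new events with $|\zeta-\zeta_1|>3w$ are independent of the original failure at $\zeta_1$. A union bound gives
\[p'\le K^{12d}\big(p^2+e^{-cK}\big).\]

3. Iterate, and put $a_i=2(2K_i)^{12d}\max\{p_i,e^{-cK_i/2}\}$. Then $a_{i+1}\le a_i^2$, and $a_0\le1/e$ for large $K_0$. So $p_i\le\exp(-2^i)$, while $\log T_i=O(i^2)$. The rules change by at most $4/K_0$ in total, and the ratios $T_i/\tau_i$ by a factor $1+O(1/K_0)$. Monotonicity in the rule and in $\tau$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:speeds}
Let $\lambda<\infty$ and $0<\eta<\psi(0)$.
\begin{enumerate}
\item[(a)] Every $0<v<W(\lambda,\psi)$ is a lower speed for $(\lambda,\psi+\eta)$. Every $v>W(\lambda,\psi)$ is an upper speed for $(\lambda,\psi-\eta)$.
\item[(b)] If $v$ is a lower speed for $(\lambda,\psi)$, then $\liminf h_t^{\psi+\eta}(0)/t\ge v$ almost surely. If $v$ is an upper speed, then $\limsup h_t^{\psi-\eta}(0)/t\le v$ almost surely.
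\end{enumerate}
\end{proposition}

\begin{proof}
(a) By scaling, let $\lambda=1$. Take $v<v_1<W(1,\psi)$ and a small $\eta_1$. The hypothesis of Proposition \ref{prop:sharp}(a) holds with $v_1$ for arbitrarily large $T$. Consider the scale
\[T_0=(1-2\eta_1)v_1T,\qquad K=\lceil\Lambda^3\rceil,\qquad\tau=\lceil(1+\eta_1)T\rceil,\]
with rule $\psi+\eta_1$. If $P$ is regular, Lemma \ref{lem:holder} bounds the oscillation of $h_\tau$ on the core by $CT\Lambda^{1-3\beta}=o(T)$. Also $g^+_t\ge h_t$ on $D(0,w+1)$ for $t\le\tau$, because $h_t\le C_0T\le KT_0$ there. So $P$ is fast with probability at least $1-3q_T\ge1-K^{-13d}$, and Proposition \ref{prop:crit}(a) applies.

For $v>v_1>W(1,\psi)$, take $T_0=(1+2\eta_1)v_1T$, $\tau=\lfloor(1-\eta_1)T\rfloor$ and the rule $\psi-\eta_1$. Argue in the same way, using $g_t^-\le h_t$ and parts (b) of the two propositions.

(b) Given $t$, choose a scale from the sequence with $t^{1/12}\le T_i\le t^{1/4}$. Apply Lemma \ref{lem:patch} repeatedly with the constants $\phi_j$, with $\psi'=\psi\pm\eta$, $w^*=t+1$ and $H^*=t^2$. Polynomially many events are involved. So with probability $1-t^{-\infty}$ we have $G_t^+\ge(v-o(1))t$, respectively $G^-_t\le(v+o(1))t$, everywhere. Since the range is one, $h_t(0)\ge G_t^+(0)$. In the second case the cap is never reached, so $h_t(0)=G_t^-(0)$. Now use the Borel--Cantelli lemma.
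\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
Part (i) follows from Proposition \ref{prop:speeds} and \eqref{eq:env}.

(ii) Monotonicity is (M). It implies that each line $s\mapsto(\lambda-s,A+sI)$ contains at most countably many points of discontinuity of $V$. If $A>-2I$, then $\psi_A>0$ on $D$. So $\psi_A+\eta\le s(\psi_A-\eta)$, with $s\downarrow1$ as $\eta\downarrow0$. By \eqref{eq:scale} we have $W(\lambda,s\psi)\le sW(\lambda,\psi)$ for $s\ge1$, and \eqref{eq:env} gives $V^*=V_*$.

(iii) Taking $p=0$ in \eqref{eq:T} shows that $W(\lambda,\psi)\ge W(\infty,\psi)$. By Lemma \ref{lem:apriori}(b), $W(\lambda,\psi)\ge1/\theta$ if $\psi\ge0$ and $\lambda\int_De^{-\theta\psi}\le\theta/e$. Bounding the integral by $|D|$, or by a Gaussian integral, gives the two lower bounds. By Lemma \ref{lem:apriori}(a), $W(1,1)<\infty$. Then \eqref{eq:scale} and (M) give $W(\lambda,a)\le C(a+\lambda^{-1})$ for constant rules $a$. The second part of \eqref{eq:scale} yields $V(\lambda,A)\le C(1+|A|\varrho^2+\lambda^{-1}\varrho^{-m})$. Take $\varrho=(1+|A|)^{-1/(d+1)}$.

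(iv) Let $\psi(0)>2\eta>0$, and let $\psi$ attain its minimum over $D$ at $\pm\xi$. Let $v\ge0$ satisfy $v>\psi(\xi)$. Fix a scale with $K\ge K_0$ and $T/\tau=v$, where $\tau=\infty$ if $v=0$. As $\lambda\to\infty$, the process $P$ becomes dense in bounded sets. If $g\le a\le T$, then (C), with points just above height $a$ over the vicinity of $z\pm\xi$, gives $\T g(z)\le a+v$. So $P$ is slow with probability tending to one. Propositions \ref{prop:crit}(b) and \ref{prop:speeds}(b) give $W(\lambda,\psi-2\eta)\le(1+\eta)v$ for large $\lambda$.

With $\psi=\psi_A+3\eta$ this proves the limit. With $v=0$ it shows that $W(\lambda,\frac14-\frac12|z|^2)=0$ for large $\lambda$. Finally, $V(\lambda,-aI)=aW(a\lambda,\frac1a-\frac12|z|^2)$, which vanishes for large $a$.
\end{proof}

\section{False positives and the growth of holes}\label{sec:holes}

From now on Assumptions \ref{a1} and \ref{a2} are in force. They imply that $\ell\to\infty$ and $k\ge c\ell$. We use the usual coupling: for fixed $\eta>0$, with probability $1-n^{-\infty}$ the sample lies between Poisson processes of intensities $(1-\eta)n\rho$ and $(1+\eta)n\rho$.

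\subsection{Large holes grow}

\begin{lemma}\label{lem:ball}
Let $x\in S$ and $a\ge r^2/\eps$. If $S\cap B(x,r)$ misses $B(o,a)$ and $|x-o|\le a+\eps/2$, then $x$ is flagged in $S$. Consequently $u_n\le2d_\Omega+\eps$ on $\X$.
\end{lemma}

\begin{proof}
Put $s=|x-o|\ge a$ and $\nu=(x-o)/s$. For $y\in S\cap B(x,r)$, expanding $|y-o|^2\ge a^2$ gives
\[(x-y)\cdot\nu\le\frac{s^2-a^2+r^2}{2s}\le(s-a)+\frac{r^2}{2a}\le\eps .\]
So the radius of an empty ball, once it is at least $r^2/\eps$, grows by $\eps/2$ in each round. Apply this to the exterior balls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Consider translates inside $\Omega$ of the slab $\{|x'|\le2\ell r,\ -r\le x_d\le0\}$. Each is free of points of the larger Poisson process with probability at least $\exp(-Ck\ell^{d-1})=n^{-o(1)}$. Since $\ell\le C\log n$, every fixed ball in $\Omega$ contains at least $n^c$ disjoint slabs. So almost surely, for large $n$, it contains a slab with no sample point. Place that slab at the origin.

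Let $B_t$ be the ball of radius $\ell r=r^2/\eps$ centered at $(t\eps/2-\ell r)e_d$. We claim that $S_t$ misses $B_t\cap\{x_d>0\}$. This is clear for $t=0$. Assume it for $t$, and let $x\in S_t\cap B_{t+1}$ have $x_d>0$. Its neighbors in $S_t$ have positive height because the slab is empty, so they lie outside $B_t$. By Lemma \ref{lem:ball}, $x$ is flagged. This proves the claim.

After $\lceil4\ell^2\rceil=o(1/\eps)$ rounds the whole ball $B_t$ is empty, and it then grows. Hence $u_n(x)\le2|x|+o(1)$ uniformly on $\X$. Now use finitely many small balls whose centers form a fine net of $\Omega$.
\end{proof}

\subsection{Small holes do not grow}
Let $\X^*$ be the largest subset of $\X$ in which no point with $d_\Omega>r$ is flagged. By monotonicity it is obtained by deleting flagged points with $d_\Omega>r$ one at a time. We note that
\begin{equation}\label{eq:core}
\text{each $x\in\X^*$ with $d_\Omega(x)>r$ has a neighbor $y\in\X^*\cap B(x,r)$ with $N(y)<N(x)$.}
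\end{equation}
Otherwise $\X^*\cap B(x,r)\subset S_{N(x)-1}$, and $x$ would not be flagged in $S_{N(x)-1}$. A \emph{gap} is a ball of radius $r/4$ in $\Omega$ that contains no sample point.

\begin{proposition}\label{prop:holes}
Assume \eqref{eq:thr}. With probability $1-n^{-\infty}$, every point of $\X\setminus\X^*$ lies within distance $\ell^{d+1}r$ of a gap, and $|\X\setminus\X^*|=o(n)$. If $k/\log n\to\infty$, then $\X^*=\X$ with probability $1-n^{-\infty}$.
\end{proposition}

\begin{proof}
1. In the first three steps we take $r$ as the unit of length. Each deleted point $x$ has a cap
\[H_x=\{y\in B(x,1):(x-y)\cdot\nu>1/\ell\}\subset\Omega\]
whose sample points were all deleted earlier. Join deleted points at distance less than one. The first point of each component has an empty cap, which contains a gap. So it suffices to exclude components of diameter at least $\ell^d$.

One deletion raises the largest diameter from $a$ to at most $2a+2$. As in \cite{AL}, it is therefore enough to exclude a component $Y$, at some stage, with diameter in $[\ell^d,3\ell^d]$. The sample points in the cap of a point of $Y$ are earlier points of $Y$. Fix a ball of radius $4\ell^d$ that contains $Y$ and its caps. There are at most $Cn$ choices.

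2. Tile this ball by cubes of side $1/\ell$, which we call pixels. There is a deterministic family of at most $\ell^C$ unions of pixels such that each cap $H_x$ contains a member $H$ with $|H|\ge\omega_d/2-C/\ell$. Put $a=\ell^{-1}\log^2\ell$. We grow a union of pixels $G$, initially empty, by two kinds of moves.
\begin{itemize}
\item If a pixel outside $G$ has center $o$ with $|B(o,1)\cap G|\ge\omega_d/2-2a$, add the first such pixel in a fixed order.
\item Otherwise take the earliest $x\in Y\setminus G$, add its set $H$ to $G$, and \emph{record} $H$.
\end{itemize}
In a move of the second kind, $H\setminus G$ contains no sample point. Also $|H\setminus G|\ge a$, because the pixel of $x$ was not eligible for the first kind. We stop as soon as $|G|\ge(c_0/a)^d$, for a small constant $c_0$. This happens no later than $Y\subset G$. Indeed, every $x\in G$ has $|B(x,3)\cap G|\ge\omega_d/4$, so $Y\subset G$ forces $|G|\ge c\ell^d$.

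3. Let $E$ be the disjoint union of the sets $H\setminus G$ added in moves of the second kind. Consider
\[\operatorname{Per}(G)=\int_G|B(x,1)\setminus G|\,dx .\]
A move of the first kind raises $\operatorname{Per}$ by at most $5a$ times the added volume. A move of the second kind raises it by at most $\omega_d$ times the added volume. By the Riesz rearrangement inequality, balls minimize $\operatorname{Per}$ among sets of given volume. So when we stop,
\[c|G|^{1-1/d}\le\operatorname{Per}(G)\le5a|G|+\omega_d|E| .\]
For small $c_0$ this gives $|E|\ge ca^{1-d}$.

The list of recorded sets determines $E$. If the list has length $j$, then also $|E|\ge ja$. A fixed set $E\subset\Omega$ contains no sample point with probability at most $e^{-\rho_{\min}k|E|}$. Since $ka\ge c\log^2\ell$, the total probability is at most
\[
Cn\sum_{j\ge1}\ell^{Cj}\exp\big(-ck(ja+a^{1-d})\big)\le Cn\exp\Big(-\frac{c\,k\ell^{d-1}}{\log^{2d-2}\ell}\Big).
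\]
This is $n^{-\infty}$ by \eqref{eq:thr}, because $\log\ell\le\log(k\ell^{d-1})$.

4. Each gap contains an empty cube of a grid of side $cr$. The number of empty cubes in $\Omega$ has mean at most $Cr^{-d}e^{-ck}$. If $k/\log n\to\infty$, the mean is $n^{-\infty}$, and without gaps $\X^*=\X$. It remains to bound $|\X\setminus\X^*|$ when $k\le\log^2n$. With probability $1-n^{-\infty}$, the number of empty cubes exceeds its mean by at most $n^{2/3}$, by McDiarmid's inequality. With the same probability, every ball of radius $2\ell^{d+1}r$ contains at most $Ck\ell^{d(d+1)}$ points, by Chernoff's inequality and \eqref{eq:thr}. The product of these two bounds is $o(n)$, since $\ell\le Ck$ and $k\to\infty$.
\end{proof}

\section{The continuum limit}\label{sec:limit}

Throughout this section we also assume \eqref{eq:thr}.

\subsection{Consistency}

\begin{proposition}\label{prop:cons}
Let $\varphi$ be smooth near $x_0\in\Omega$, with $\nabla\varphi(x_0)\ne0$. There is a ball $U$ centered at $x_0$ such that the following hold with probability $1-n^{-\infty}$.
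\begin{enumerate}
\item[(a)] If $F_*[\varphi](x_0)>1$, then for every $x\in\X\cap U$ with $u_n(x)\ge r^{1/4}$ there is $y\in\X\cap B(x,r^{1/4})$ with $u_n(y)-u_n(x)>\varphi(y)-\varphi(x)$.
\item[(b)] If $F^*[\varphi](x_0)<1$, then for every $x\in\X^*\cap U$ there is $y\in\X^*\cap B(x,r^{1/4})$ with
\begin{equation}\label{eq:step}
u_n(y)-u_n(x)<\min\{0,\varphi(y)-\varphi(x)\}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
1. \emph{Coordinates.} Assume that $x_0=0$ and $\nabla\varphi(0)=\alpha e_d$ with $\alpha>0$. Put $\lambda=\mu\rho(0)$ and $A=b\kappa[\varphi](0)$. Near the origin, $\{\varphi=s\}$ is a graph $x_d=f(x',s)$. At $(0,\varphi(0))$ we have $\partial_sf=1/\alpha$, $\nabla_{x'}f=0$ and $D^2_{x'}f=\kappa[\varphi](0)$. For a \emph{base} $(\zeta,s)\in r\mathbb Z^m\times\eps\mathbb Z$, a length $\bar r\le r$ and a scale $(T,K,\tau)$, define
\[
\Xi'(x)=\frac{x'-\zeta}{\bar r},\qquad\Xi_d(x)=\frac{x_d-f(x',s)}\eps\pm\frac{|\Xi'(x)|^2}K .
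\]
We use the upper sign in (a) and the lower sign in (b). The map $\Xi$ sends a Poisson process of intensity $\lambda'/(\eps\bar r^m)$ to one of intensity $\lambda'$.

Let $\eta>0$. Suppose $U$ is small, $\bar r/r$ is close to one, and $n$ and $K$ are large. By Taylor's formula, if $y$ lies in the double of $U$ and $\xi=\Xi'(y^*)-\Xi'(y)\in D$, then
\begin{equation}\label{eq:taylor}
\Big|1+\frac{y^*_d-y_d}\eps-\big(\Xi_d(y^*)-\Xi_d(y)+\psi_A(\xi)+q\cdot\xi\big)\Big|\le\eta ,
\end{equation}
with $q$ independent of $y^*$.

2. \emph{Proof of (a).} Let $\mu<\infty$. By \eqref{eq:scale}, \eqref{eq:env} and Proposition \ref{prop:speeds}, some $v>1/\alpha$ is a lower speed for $(\lambda',\psi_A-2\eta)$, with $\lambda'>\lambda$ and $\eta>0$. Take $\bar r=r$, and a scale from the corresponding sequence with $r^{-1/12}\le T\le r^{-1/4}$. Near $U$, the sample is contained in a Poisson process of intensity $\lambda'/(\eps r^m)$. There are at most $Cn$ relevant bases, and $T\ge n^{\gamma/12}$. So with probability $1-n^{-\infty}$ the image of this process is fast for all of them. If $\mu=\infty$, choose $1/\alpha<v<\min_D\psi_A-2\eta$. Then every configuration is fast, by taking $p=0$.

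Suppose that (a) fails at $x$, and put $t=N(x)-1-\tau\ge0$. Every $y\in S_t\cap B(x,r^{1/4})$ has $\varphi(y)\ge\varphi(x)-\eps\tau$. Choose the base with $\zeta$ nearest to $x'$, and with $s$ maximal subject to $s<\varphi(x)-\eps\tau$. Then $\Xi'(x)$ lies in the core. For small $U$ we have $\sup\partial_sf<v$, so $\Xi_d(x)<T$.

We claim that $\Xi_d>g^+_j(\Xi')$ on $S_{t+j}\cap B(x,r^{1/4})$. This holds for $j=0$ by the choice of $s$. Assume it for $j$, and let $y$ be a point of this set with $\Xi_d(y)\le g^+_{j+1}(\Xi'(y))$. Then $|\Xi'(y)|\le w$ and $\Xi_d(y)\le KT$, so $B(y,r)\subset B(x,r^{1/4})$. Take $p$ within $\eta$ of the supremum in \eqref{eq:T}. By \eqref{eq:taylor} there is $p'$ such that
\[y_d^*-y_d\ge p'\cdot(y^{*\prime}-y')-\eps\qquad\text{for all }y^*\in S_{t+j}\cap B(y,r).\]
So $y$ is flagged, with $\nu$ parallel to $(-p',1)$. This proves the claim. For $j=\tau$ it gives $x\notin S_{N(x)-1}$, a contradiction.

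3. \emph{A local version of (b).} By Proposition \ref{prop:speeds}, some $v<1/\alpha$ is an upper speed for $(\lambda',\psi_A+2\eta)$, with a finite $\lambda'<\lambda$ and $\eta>0$. When $\mu=\infty$ this uses Theorem \ref{thm:speed}(iv). Take $\bar r=(1-\eta')r$ with $\eta'$ small, and a scale with $\ell^{1/12}\le T\le\ell^{1/4}$. Near $U$, the sample contains a Poisson process $P^-$ of intensity $\lambda'/(\eps\bar r^m)$.

The \emph{box} of a base is $\{|\Xi'|\le w+1,\ 0<\Xi_d\le T^2\}$. Call a location $x$ \emph{good} if both of the following hold.
\begin{itemize}
\item $P^-$ meets every ball of radius $\eta'r$ in $B(x,\sqrt\ell\,r)$.
\item For every base with $|(\zeta,f(\zeta,s))-x|\le dr$, the image of the points of $P^-$ in the box is slow.
\end{itemize}
This depends only on $P^-\cap B(x,\sqrt\ell\,r)$. By Remark \ref{rem:trunc}, a given ball of radius $r$ contains a bad location with probability $\ell^{-\infty}$.

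We claim that each good $x\in\X$ satisfies \eqref{eq:step} for some $y\in\X\cap B(x,\sqrt\ell\,r)$. Suppose not. Choose a base such that $\Xi'(x)$ is nearest to $0$ and $T<\Xi_d(x)\le T+C$. Put $t=N(x)-\tau$. We show by induction on $j<\tau$ that
\begin{equation}\label{eq:ind}
N(y)>t+j\quad\text{for all sample points $y$ in the box with }\Xi_d(y)>g_j^-(\Xi'(y)).
\end{equation}
For small $U$ we have $\inf\partial_sf>v$, so $\varphi>\varphi(x)-\eps\tau$ on the box. This gives the case $j=0$. If $|\Xi'(y)|>w$ or $\Xi_d(y)>KT$, then $\varphi(y)\ge\varphi(x)$, so $N(y)\ge N(x)>t+j$ for all $j<\tau$.

Assume \eqref{eq:ind} for some $j<\tau$. Let $y$ be any other sample point in the box, lying above $g^-_{j+1}$ and hence above $\T g_j^-$. Suppose that $N(y)=t+j+1$, so that $y$ is flagged in $S_{t+j}$ with some direction $\nu$. The set $S_{t+j}$ contains all nearby sample points with $\varphi\ge\varphi(x)$. As $\eps\tau=o(r)$, for small $U$ these include all sample points of $B(y,r)$ above height $y_d+\eta'r$. The empty cap of $y$ cannot share a ball of radius $\eta'r$ with that region. Hence $|\nu-e_d|\le C\eta'$, and $1/\nu_d\le1+\eta$.

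Consider the points of $P^-$ in the box that take part in the test $\T g_j^-$ at $\Xi'(y)$. They lie in $B(y,r)$, because $T^2\eps=o(r)$ and $U$ is small. They belong to $S_{t+j}$ by \eqref{eq:ind}. So they satisfy $y^*_d-y_d\ge p'\cdot(y^{*\prime}-y')-(1+\eta)\eps$, with $p'=-\nu'/\nu_d$. By \eqref{eq:taylor}, $\T g_j^-(\Xi'(y))\ge\Xi_d(y)$, which is false. Therefore $N(y)>t+j+1$.

This completes the induction. The same step with $j=\tau-1$ and $y=x$ gives $N(x)>N(x)$, which proves the claim.

4. \emph{Proof of (b).} If $\ell^{4d+12}\ge1/r$, then $\ell\ge n^c$. With probability $1-n^{-\infty}$ all locations are then good and $\X^*=\X$. Since $\sqrt\ell\,r\le\sqrt{Rr}$, Step 3 gives (b).

Now let $\ell^{4d+12}<1/r$. Choose $\theta>0$ with $(1+\theta)F^*[\varphi](x_0)<1$, and apply Step 3 to $(1+\theta)\varphi$. Tile space by cubes of side $\varsigma=\ell^{d+2}r$. Call a cube bad if there is a bad location within distance $\varsigma$ of it. This has probability $\ell^{-\infty}$, and cubes more than $4\varsigma$ apart are independent. By Proposition \ref{prop:holes}, all sample points within $\varsigma/2$ of a good cube belong to $\X^*$.

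Suppose that (b) fails at $x$. We build a path $x=y^0,y^1,\dots$ in $\X^*$. From a good cube we move by Step 3, so that
\[u_n(y^i)-u_n(y^{i+1})>(1+\theta)\big(\varphi(y^i)-\varphi(y^{i+1})\big)_+ .\]
From a bad cube we move by \eqref{eq:core}. Every step lowers $N$ and has length at most $\sqrt\ell\,r$. While the path stays in $B(x,r^{1/4})$, the failure of (b) gives
\[\varphi(x)-\varphi(y^i)\ge u_n(x)-u_n(y^i)\ge\eps i .\]
Stop when the left side first reaches a value $\Delta\ge\varsigma\log n$. The path then has length at most $2\ell^{3/2}\varsigma\log n\le\sqrt r$, so it has not left the ball.

The steps from good cubes descend in $\varphi$ by at most $\Delta/(1+\theta)$ in total. So the steps from bad cubes cross a set of levels of measure at least $\theta\Delta/(1+\theta)$. The steps from one cube cross levels of measure at most $C\varsigma$. Hence the path visits $J=\lceil c\log n\rceil$ bad cubes that are more than $4\varsigma$ apart. In the order of visit, the distances between consecutive ones sum to at most $J\ell^2\varsigma$. There are at most $Cn\ell^{CJ}$ such sequences of cubes. The probability that one of them is entirely bad is at most $Cn(\ell^C\ell^{-\infty})^J=n^{-\infty}$.
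\end{proof}

\subsection{Comparison and convergence}
The scaling relation \eqref{eq:scale} gives a comparison principle without continuity of $V$.

\begin{lemma}\label{lem:comp}
Let $u$ be a bounded subsolution and $v$ a bounded supersolution, semicontinuous on $\overline\Omega$, with $u\le0\le v$ on $\partial\Omega$. Then $u\le v$.
\end{lemma}

\begin{proof}
If not, then $\max(\theta u-v)>0$ for some $\theta\in(0,1)$. Let $(x,y)$ maximize $\theta u(x)-v(y)-\frac\alpha2|x-y|^2$. As $\alpha\to\infty$ we have $x,y\in\Omega$ and $s:=|x-y|\to0$. The vector $p=\alpha(x-y)$ is nonzero because $v$ is a supersolution. By \cite[Theorem 3.2]{CIL}, there are limiting jets $(p,X)$ of $\theta u$ at $x$ and $(p,Y)$ of $v$ at $y$ such that
\[X\xi\cdot\xi-Y\zeta\cdot\zeta\le3\alpha|\xi-\zeta|^2\qquad\text{for all }\xi,\zeta\in\R^d .\]
Let $A_x$ and $A_y$ be the restrictions of $-bX/|p|$ and $-bY/|p|$ to $p^\perp$. By semicontinuity,
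\begin{equation}\label{eq:jets}
|p|\,V_*(\mu\rho(x),A_x)\le\theta,\qquad|p|\,V^*(\mu\rho(y),A_y)\ge1 .
\end{equation}
Put $\sigma=1+s/b$ if $b>0$, and $\sigma=1+(1+L/\rho_{\min})s$ if $b=0$. By Assumption \ref{a1}, $\sigma\rho(y)\ge\rho(x)$. Taking $\xi=\sqrt\sigma\,\zeta$ gives, on the unit ball of $p^\perp$,
\[\sigma\psi_{A_x}-\psi_{A_y}\ge\sigma-1-\frac{3b}{2s}(\sqrt\sigma-1)^2>0 .\]
So for small $\eta$, by (M) and \eqref{eq:scale}, which also hold for $W(\infty,\cdot)$,
\[
W(\mu\rho(y),\psi_{A_y}+\eta)\le\sigma W(\sigma\mu\rho(y),\psi_{A_x}-\eta)\le\sigma W(\mu\rho(x),\psi_{A_x}-\eta).
\]
Now \eqref{eq:env} and \eqref{eq:jets} give $1\le\sigma\theta$. This is false for large $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
1. The statements about the size of $\X^*$ follow from Proposition \ref{prop:holes} and the Borel--Cantelli lemma. In particular $\X^*$ becomes dense in $\Omega$. For $x\in\overline\Omega$ define
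\[
\overline u(x)=\limsup_{n\to\infty,\ \X\ni y\to x}u_n(y),\qquad\underline u(x)=\liminf_{n\to\infty,\ \X^*\ni y\to x}u_n(y).
\]
By Lemma \ref{lem:ball}, $0\le\underline u\le\overline u\le2d_\Omega$.

Consider the quadratic polynomials and the cones $-a|x-o|$ with rational parameters. For each such $\varphi$, cover the open sets $\{F_*[\varphi]>1\}$ and $\{F^*[\varphi]<1\}$ by countably many balls from Proposition \ref{prop:cons}. Almost surely, each of the resulting conclusions holds for all large $n$. We work on this event.

2. Suppose that $\overline u-\varphi$ has a local maximum at a point where $\nabla\varphi\ne0$ and $F_*[\varphi]>1$. After a perturbation, $\varphi$ is a rational quadratic polynomial, these two conditions hold on a closed ball, and the maximum of $\overline u-\varphi$ over the ball is not attained on its boundary. Along a subsequence, maximizers $x^n$ of $u_n-\varphi$ over the sample points in the ball converge to an interior maximizer $x$, and $u_n(x^n)\to\overline u(x)$. This value is positive, because $\overline u\ge0$ and $\nabla\varphi(x)\ne0$. That contradicts Proposition \ref{prop:cons}(a), so $\overline u$ is a subsolution. In the same way, Proposition \ref{prop:cons}(b) gives $F^*[\varphi]\ge1$ at local minima of $\underline u-\varphi$ where $\nabla\varphi\ne0$.

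3. It remains to exclude a local minimum with zero gradient. Suppose that $\underline u(x)\ge\underline u(x_0)-C_1|x-x_0|^2$ near $x_0$, with $C_1$ a positive integer. Take a small rational $s$ and a rational point $o$ with $|o-x_0|\le s/2$. Put
\[\varphi=-5C_1s\,|x-o|,\qquad\varphi_0=-5C_1s\max\{|x-o|,s/2\}.\]
Then $\underline u-\varphi_0$ is smaller at $x_0$ than on $\partial B(o,s)$. Along a subsequence, minimizers $x^n$ of $u_n-\varphi_0$ over $\X^*\cap\overline{B(o,s)}$ converge to an interior point $x$. If $|x-o|<s/4$, this contradicts \eqref{eq:core}. Otherwise Theorem \ref{thm:speed}(iii) gives $F^*[\varphi](x)\le Cs^{2/(d+1)}<1$. Since $\varphi_0(y)-\varphi_0(x^n)\ge\min\{0,\varphi(y)-\varphi(x^n)\}$, this contradicts Proposition \ref{prop:cons}(b). So $\underline u$ is a supersolution.

4. By Lemma \ref{lem:comp}, $\overline u=\underline u=:u$. This function is continuous and is the unique solution of \eqref{eq:pde}, so it is deterministic. Equality of the two limits on the compact set $\overline\Omega$ gives $\max_{\X^*}|u_n-u|\to0$. Finally $u>0$ in $\Omega$, because a supersolution has no interior local minimum.
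\end{proof}

\appendix
\section{A sharp threshold criterion for Poisson processes}\label{app}

The next lemma is a Poisson version of Bourgain's theorem \cite{Fr}, with the improved bound of \cite{KLLM}. We include the derivation because we need it for probabilities close to $0$ or $1$.

Give $\{0,1\}^{n}$ the product measure with parameter $q\le1/2$. For a function $g$ and a set $J$ of coordinates, let $g_{J\to x}$ be the restriction of $g$ that fixes these coordinates to $x$. Put
\[I_J(g)=\E\Big(\sum_{x\in\{0,1\}^J}(-1)^{|J|-|x|}g_{J\to x}\Big)^2 .\]
We use the following hypercontractive inequality \cite[Lemmas 3.6 and 3.7 of the arXiv version]. If $g$ has degree at most $j$ and $I_J(g)\le\Delta$ for all $|J|\le j$, then
\begin{equation}\label{eq:hyper}
\|g\|_4\le5^{3j/4}\Delta^{1/4}\|g\|_2^{1/2}.
\end{equation}
Moreover, truncating the Fourier expansion of a function at a given degree does not increase any $I_J$.

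\begin{lemma}\label{lem:boost}
Let $f$ be a nondecreasing measurable $\{0,1\}$-valued function of the points of $P$ in a cube $\mathcal B$, and let $p(\lambda)=\E f(P)\in(0,1)$. If $\lambda p'\le Kp(1-p)$ with $K\ge1$, then there is $Y\subset\mathcal B$ with $|Y|\le CK$ and $\E f(P\cup Y)\ge p+e^{-CK}$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
1. Let $F$ be a nonconstant monotone Boolean function on $\{0,1\}^n$, and put $g_i=F_{i\to1}-F_{i\to0}$. Suppose that $q\sum_i\E g_i\le K\operatorname{Var}F$. Let $\Delta$ be the maximum of $\E F_{J\to1}-\E F_{J\to0}$ over $|J|\le2K$. We claim that $\Delta\ge e^{-CK}$.

Let $\bar g_i$ be the part of $g_i$ of degree at most $2K-1$. The Fourier coefficients of $F$ satisfy $\sum_J|J|\hat F(J)^2=q(1-q)\sum_i\E g_i$. So the degrees above $2K$ carry at most half of the variance, and $\operatorname{Var}F\le2q\sum_i\|\bar g_i\|_2^2$. By monotonicity, $I_J(\bar g_i)\le I_{J\cup\{i\}}(F)\le4^{2K}\Delta$ for $|J|\le2K-1$. Since $g_i$ takes values in $\{0,1\}$, H\"older's inequality and \eqref{eq:hyper} give
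\[\|\bar g_i\|_2^2\le\|g_i\|_{4/3}\|\bar g_i\|_4\le C^K\Delta^{1/4}\,\E g_i .\]
Summing over $i$ yields $1\le2KC^K\Delta^{1/4}$, which proves the claim.

2. Draw $n$ independent uniform points $\xi_1,\dots,\xi_n$ in $\mathcal B$, and put $q=\lambda|\mathcal B|/n$. Define $F(x)=f(\{\xi_i:x_i=1\})$, and let $n\to\infty$ with $\mathcal B$ fixed.

Fix $J$ with $|J|\le6K$. Changing one point $\xi_i$ with $i\notin J$ changes $\E_xF_{J\to1}$ by at most $q$. By Poisson approximation, the mean of this quantity given $\xi_J$ is $\E f(P\cup\xi_J)+o(1)$, uniformly in $\xi_J$. McDiarmid's inequality and a union bound show that, with probability tending to one,
\[\E_xF_{J\to1}=\E f(P\cup\xi_J)+o(1)\qquad\text{for all }|J|\le6K .\]
In particular $\E_xF=p+o(1)$, and hence $\E_xF_{J\to0}=p+o(1)$.

The mean of $q\sum_i\E_xg_i$ tends to $\lambda\int_{\mathcal B}\E[f(P\cup\{y\})-f(P)]\,dy$, which equals $\lambda p'$ by the Margulis--Russo formula \cite[Chapter 19]{LP}. By Markov's inequality, some realization of the points satisfies both the estimates above and the hypothesis of Step 1, with $3K$ in place of $K$. Take $Y=\xi_J$, where $J$ attains $\Delta$.
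\end{proof}

\end{document}
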